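# Short Proofs of Robustness and Optimality for Deconfounded Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Russo showed that deconfounded Thompson sampling has small simple regret however contexts are ordered and however long rewards are delayed. We prove this theorem in about a page. One second-moment calculation replaces the matrix concentration and operator convexity in the original argument, and removes a logarithmic factor from the bound. We also give a short proof of their second guarantee, asymptotic optimality under i.i.d. contexts.

## 1 Introduction

A bandit algorithm saves effort by neglecting arms that look poor. When contexts change over time this is dangerous, because a neglected arm may go unmeasured in a context that never returns. Qin and Russo [2022], cited below as [QR], proved that *deconfounded Thompson sampling* (DTS) avoids this danger. Its simple regret is controlled by the total information in the contexts, whatever their order. They also proved that DTS is asymptotically optimal when contexts are i.i.d.

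Both proofs are long. The first uses Lieb's concavity theorem, a new variant of the matrix Freedman inequality, the operator Jensen inequality and a mutual-information bound. The second is completed in a companion report of about 25 pages. This paper proves both results by elementary arguments that assume no lemma of [QR].

### 1.1 Contributions

First, Section 5 treats the robustness theorem [QR, Proposition 1], our main subject. A Gaussian posterior variance is the squared distance from a vector to a subspace, so any point of the subspace bounds it. We choose that point by inverse propensity weighting. Its error is a sum of orthogonal terms, and no concentration inequality is needed. We also correct the dependence of the original constant on the noise level (Remark 1).

Second, Section 6 treats the optimality theorem [QR, Proposition 3]. A single inequality for the sampling probabilities shows both that every arm is explored and that no arm is oversampled.

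## 2 Related literature

**Robustness of DTS.** The closest work is [QR] and its revision [Qin and Russo, 2023], which makes robustness the main theorem and allows correlated arms. We keep two of their ideas: only the posterior variance of the optimal arm matters, and that arm's inverse propensity has expectation of order $k$. They also mention an inverse-propensity estimator, as an interpretation of a matrix inequality. Our change is to insert the weights directly into a least-squares problem. Lemma 1 is their Lemma 8, which they derive from Russo and Zou [2019]. We prove it directly.

**Reweighting and random approximation.** Inverse propensity weights are due to Horvitz and Thompson [1952]. Approximating a linear combination by an unbiased random one and computing a second moment is Maurey's empirical method [Pisier, 1981]. Bach [2017] uses importance weights in a related way for kernel quadrature. Mourtada and Rosasco [2022] avoid matrix concentration in ridge regression by using exchangeability, which adaptive sampling lacks.

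**Top-two sampling.** Russo [2020] introduced top-two sampling and the principle that an oversampled arm is almost never played. Qin et al. [2017], Shang et al. [2020] and Jourdan et al. [2022] bound expected sample size by proving sufficient exploration and then convergence of the proportions. We follow that plan. In place of their chains of random times we use one good event per horizon, as Garivier and Kaufmann [2016] and Jourdan and Degenne [2023] do for other algorithms. Our lower bound condenses that of [QR]. The change of measure goes back to Chernoff [1959], and the finite mixture of alternatives is the idea of [QR, Proposition 5].

## 3 Problem formulation

There are $k\ge2$ arms, with independent parameters $\theta^{(i)}\sim N(\mu_{1,i},\Sigma_1)$ in $\mathbb R^d$, where $\Sigma_1\succ0$. A known vector $X_{\rm pop}\neq0$ describes the target population. Arm $i$ has value $r_i=\langle\theta^{(i)},X_{\rm pop}\rangle$, and $I^*=\arg\max_i r_i$.

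**Sequential learning.** In period $t$ the experimenter sees a context $X_t$ and plays an arm $I_t$. The reward is $R_t=\langle\theta^{(I_t)},X_t\rangle+W_t$, where the $W_t$ are i.i.d. $N(0,\sigma^2)$ and $\sigma>0$. Rewards have delay $L\ge1$, so $I_t$ depends on $H_t=(X_{1:t},I_{1:t-1},R_{1:t-L})$ and a fresh random seed. The parameters, the context sequence, the noise and the seeds are mutually independent.

Given $H_t$, the values are independent, with $r_i\sim N(m_{t,i},s_{t,i}^2)$. If the observed rewards of an arm come from the set of periods $S$, the posterior variance of its value is
$$V_S=X_{\rm pop}^\top\Big(\Sigma_1^{-1}+\sigma^{-2}\sum_{t\in S}X_tX_t^\top\Big)^{-1}X_{\rm pop}.\tag{1}$$

**Performance measure.** After $T$ periods the experimenter sees $H_T^+=(X_{1:T},I_{1:T},R_{1:T})$ and makes the Bayes selection $\hat I_T^+\in\arg\max_i\mathbb E[r_i\mid H_T^+]$. The simple regret is $\Delta_T=r_{I^*}-r_{\hat I_T^+}$.

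## 4 Deconfounded Thompson sampling

Let $\alpha_{t,i}=\mathbb P(I^*=i\mid H_t)$, which is always positive. DTS draws a first arm from $\alpha_t$ and redraws until it gets a different arm. It plays the first with probability $\beta_t$, a function of $H_t$, and otherwise plays the second. Its propensities are
$$\psi_{t,i}:=\mathbb P(I_t=i\mid H_t)=\alpha_{t,i}\Big[\beta_t+(1-\beta_t)\sum_{j\ne i}\frac{\alpha_{t,j}}{1-\alpha_{t,j}}\Big]\ \ge\ \beta_t\alpha_{t,i}.\tag{2}$$

## 5 Result 1: robustness by a second-moment calculation

### 5.1 Performance guarantee

Let $V=V_{\{1,\dots,T\}}$ be the variance that would remain if one arm were played in every period, and set
$$\rho=\sigma^{-2}\max_{t\le T}X_t^\top\Sigma_1X_t .$$
Write $\mathbb H(I^*\mid H_T^+)\le\log k$ for the conditional Shannon entropy. As in [QR], it is computed with $X_{1:T}$ held fixed.

**Proposition 1.** *Suppose a sampling rule satisfies $\psi_{t,i}\ge\beta\alpha_{t,i}$ for all $t,i$ and a constant $\beta\in(0,1]$. Then for every horizon $T$ and delay $L$,*
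$$\mathbb E[\Delta_T\mid X_{1:T}]\le\sqrt{2\cdot\frac{1+\rho}{\beta}\cdot k\cdot\mathbb H(I^*\mid H_T^+)\cdot V}.$$

To recover the statement of [QR], define
$$\iota(\Sigma)=\max\big\{9\lambda_{\max}(\Sigma)\log\big(d\lambda_{\max}(\Sigma)[\lambda_{\max}(\Sigma^{-1})+T]\big),\ 9\big\}.$$

**Corollary 1.** *If $\|X_t\|_2\le1$ and DTS uses $\beta_t\ge1/2$ for all $t$, then*
$$\mathbb E[\Delta_T\mid X_{1:T}]\le\sqrt{2\iota\cdot k\cdot\mathbb H(I^*\mid H_T^+)\cdot V}$$
*with $\iota=\iota(\Sigma_1/\sigma^2)$. If $\sigma\ge1$, this also holds with $\iota=\iota(\Sigma_1)$.*

**Remark 1 (The noise level).** The constant printed in [QR] is $\iota(\Sigma_1)$, and their Appendix B.5 derives it with $\sigma$ set to $1$. Rescaling rewards turns that case into the bound with $\iota(\Sigma_1/\sigma^2)$.

Without this rescaling, the bound is false for small $\sigma$. Take $k=2$, $d=T=1$, $X_1=X_{\rm pop}=1$ and standard normal priors. Even a noiseless measurement of one arm leaves expected regret
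$$\mathbb E\max(r_1,r_2)-\mathbb E\max(r_1,0)=\pi^{-1/2}-(2\pi)^{-1/2}>0.16.$$
The bound with $\iota(\Sigma_1)=9$ is less than $5\sigma$.

### 5.2 Proof outline

Appendix A proves two inequalities. With the contexts fixed and $s_i^2=\mathrm{Var}(r_i\mid H_T^+)$, they are
$$\mathbb E[\Delta_T]\le\sqrt{2\,\mathbb H(I^*\mid H_T^+)\,\mathbb E[s_{I^*}^2]}\qquad\text{and}\qquad\mathbb E[s_{I^*}^2]\le\frac{1+\rho}{\beta}\,kV.$$
The first follows from the Jensen and Cauchy–Schwarz inequalities. For the second, we start from the regression coefficients that would be optimal if an arm were always played. We discard those of the periods in which it was not played, and divide the rest by their propensities. The resulting coefficient errors are martingale differences given $\theta$.

## 6 Result 2: asymptotic optimality from one propensity bound

### 6.1 Preliminaries

Now let $L=1$, and let the contexts be i.i.d. and bounded, with $\Lambda=\mathbb E[X_1X_1^\top]\succ0$. Put $v=\sigma^2X_{\rm pop}^\top\Lambda^{-1}X_{\rm pop}$. Let $\Theta$ be the set of parameters with distinct values $r_1,\dots,r_k$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ when $\theta\in\Theta$ is fixed, and label the arms so that arm 1 is best. Define
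$$f_i(p)=\frac{(r_1-r_i)^2}{2v\,(1/p_1+1/p_i)},\qquad\Gamma_\theta^{-1}=\max_p\min_{i\ge2}f_i(p),$$
where the maximum is over probability vectors.

We use standard facts about this deterministic problem [Glynn and Juneja, 2004; Garivier and Kaufmann, 2016]. Its maximizer $p^*$ is unique and positive, is continuous in $(r_i)$ wherever the best arm is unique, and satisfies
$$f_i(p^*)=\Gamma_\theta^{-1}\quad(i\ge2),\qquad(p_1^*)^2=\sum_{i\ge2}(p_i^*)^2.\tag{3}$$
The last identity gives $1/k\le p_1^*\le1/2$.

Let $\hat I_t\in\arg\max_i m_{t,i}$. *Plug-in tuning* sets $\beta_t$ to the optimal share of $\hat I_t$, computed with $(m_{t,i})$ in place of $(r_i)$. When the leader is tied it keeps the previous value, initially $1/2$. Thus $1/k\le\beta_t\le1/2$. Define
$$Z_{t,i,j}=\frac{m_{t,i}-m_{t,j}}{\sqrt{s_{t,i}^2+s_{t,j}^2}},\qquad z_t=\min_{j\ne\hat I_t}Z_{t,\hat I_t,j}\ \ge 0.$$
For a cost $c\in(0,1)$ per period, the stopping rule of [QR] is
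$$\tau=\inf\{t:z_t\ge\bar\gamma_t\},\qquad\bar\gamma_t=\gamma_t+\sqrt{\gamma_t},\qquad\gamma_t=\sqrt{2\log(t^3/c)}.\tag{4}$$

An *admissible procedure* consists of any non-anticipating sampling, stopping and selection rules. It may use $X_t$ to choose $I_t$. Its total cost is $J_c(\theta)=\mathbb E_\theta[c\tau+\Delta_\tau]$.

### 6.2 Optimality guarantee

**Proposition 2.** *Fix $\theta\in\Theta$.*

*(i) DTS with plug-in tuning, stopping rule (4) and the Bayes selection satisfies $J_c(\theta)\le(\Gamma_\theta+o(1))\,c\log(1/c)$ as $c\to0$.*

*(ii) For each $a\in(0,1)$ there are $b<1$ and $\vartheta_2,\dots,\vartheta_k\in\Theta$ such that, for all small $c$, every admissible procedure with $J_c(\theta)\le a\Gamma_\theta\,c\log(1/c)$ has $\max_iJ_c(\vartheta_i)\ge c^{\,b}$.*

So a family of procedures that improves the constant $\Gamma_\theta$ has $\limsup_{c\to0}J_c(\vartheta)/(c\log(1/c))=\infty$ for some $\vartheta\in\Theta$. This is conclusion (26) of [QR], in the sense in which their Appendix D proves it.

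### 6.3 Proof outline

**Lower bound.** Appendix B mixes $k-1$ alternatives so that the average information from a measurement does not depend on the arm measured. The total information is then a fixed multiple of $\mathbb E_\theta[\tau]$.

**Upper bound.** Appendix C shows that an arm is almost never played when another arm beats it by a z-score well above $z_t$. If some arm has very few samples, then $z_t$ is small, and play moves to lightly sampled arms. Once all arms have enough samples, the same inequality stops any arm from exceeding its optimal share.

## 7 Conclusions and extensions

The robustness proof uses the algorithm only through $\psi_{t,i}\ge\beta\alpha_{t,i}$. It also covers the two generalizations in the main theorem of Qin and Russo [2023].

**Correlated arms.** Let $\theta\in\mathbb R^{kd}$ have any Gaussian prior with covariance $\Sigma\succ0$. Lemma 1 is unchanged. In Lemma 2, use
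$$u_i=(\Sigma^{1/2}(e_i\otimes X_{\rm pop}),0),\qquad y_{t,i}=(\Sigma^{1/2}(e_i\otimes X_t),\sigma e_t).$$
Then $s_i^2$ is the squared distance from $u_i$ to the span of the $y_{t,I_t}$, and that span contains $\sum_tb_tw_ty_{t,i}$. Hence Proposition 1 holds with $V$ the largest of the arms' full-observation variances and $\rho=\sigma^{-2}\lambda_{\max}(\Sigma)\max_t\|X_t\|_2^2$.

**Regret during the experiment.** If $\psi_t=\alpha_t$, then $\mathbb E[r_{I_t}\mid H_t]=\sum_i\alpha_{t,i}m_{t,i}$, which is all Lemma 1 needs of the selected arm. Applying both lemmas to $H_t$ gives
$$\mathbb E[r_{I^*}-r_{I_t}\mid X_{1:T}]\le\sqrt{2(1+\rho)\,k\log(k)\,V_{\{1,\dots,t-L\}}}.$$

## A Proof of Proposition 1

Condition on $X_{1:T}$ throughout. This changes neither $\alpha_t$ nor $\psi_t$, because the contexts are independent of the parameters, noise and seeds.

### A.1 From regret to posterior variance

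**Lemma 1.** $\ \mathbb E[\Delta_T]\le\sqrt{2\,\mathbb H(I^*\mid H_T^+)\,\mathbb E[s_{I^*}^2]}$.

*Proof.* Given $H_T^+$, write $r_i=m_i+s_iG_i$ with $G_i$ standard normal. Let $\alpha_i=\mathbb P(I^*=i\mid H_T^+)$ and $\xi_i=\mathbb E[G_i\mid H_T^+,I^*=i]$. By Jensen's inequality,
$$\alpha_ie^{\xi_i^2}\le\mathbb E\big[\mathbf 1\{I^*=i\}e^{\xi_iG_i}\mid H_T^+\big]\le e^{\xi_i^2/2}.$$
So $\xi_i^2\le2\log(1/\alpha_i)$, and $\mathbb E[\xi_{I^*}^2]\le2\,\mathbb H(I^*\mid H_T^+)$.

The selected arm has posterior mean at least $\sum_i\alpha_im_i$, while $r_{I^*}$ has posterior mean $\sum_i\alpha_i(m_i+s_i\xi_i)$. Therefore $\mathbb E[\Delta_T]\le\mathbb E[s_{I^*}\xi_{I^*}]$. Apply Cauchy–Schwarz. ∎

### A.2 Bounding the posterior variance

**Lemma 2.** *For each arm $i$, $\ \mathbb E[\mathbf 1\{I^*=i\}\,s_i^2]\le(1+\rho)V/\beta$.*

*Proof.* In $\mathbb R^d\times\mathbb R^T$ define
$$u=(\Sigma_1^{1/2}X_{\rm pop},\,0),\qquad y_t=(\Sigma_1^{1/2}X_t,\,\sigma e_t).$$
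Their inner products are the prior covariances of $r_i$ and the variables $\langle\theta^{(i)},X_t\rangle+W_t$. A Gaussian conditional variance is the residual variance of linear regression. Hence, for every set $S$,
$$V_S=\mathrm{dist}\big(u,\ \mathrm{span}\{y_t:t\in S\}\big)^2.\tag{5}$$
This identity is deterministic, so it also applies to the random set $S=\{t:I_t=i\}$, for which $V_S=s_i^2$.

Write $u=\sum_tb_ty_t+u^\perp$, with $u^\perp$ orthogonal to every $y_t$. Then $\|u^\perp\|^2=V$, and the last $T$ coordinates of $u^\perp$ are $-\sigma b_t$. Consequently
$$\sum_tb_t^2\|y_t\|^2\le(1+\rho)\,\sigma^2\sum_tb_t^2\le(1+\rho)V.\tag{6}$$

Let $w_t=\mathbf 1\{I_t=i\}/\psi_{t,i}$. The point $\sum_tb_tw_ty_t$ uses only periods in which arm $i$ was played. By (5) and Pythagoras,
$$s_i^2\le\Big\|u-\sum_tb_tw_ty_t\Big\|^2=V+\Big\|\sum_tb_t(w_t-1)y_t\Big\|^2.\tag{7}$$

Let $A=\{I^*=i\}$. Given $(\theta,H_t)$, the weight $w_t$ has mean $1$ and variance $1/\psi_{t,i}-1$. Since $\mathbb P(A\mid H_t)=\alpha_{t,i}$,
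$$\mathbb E[\mathbf 1_A(w_t-1)^2]=\mathbb E\Big[\frac{\alpha_{t,i}}{\psi_{t,i}}\Big]-\mathbb P(A)\le\frac1\beta-\mathbb P(A).$$
For $\ell<t$, the variable $\mathbf 1_A(w_\ell-1)$ is determined by $(\theta,H_t)$, so $\mathbb E[\mathbf 1_A(w_\ell-1)(w_t-1)]=0$. Multiply (7) by $\mathbf 1_A$, take expectations and use (6):
$$\mathbb E[\mathbf 1_As_i^2]\le\mathbb P(A)V+\Big(\frac1\beta-\mathbb P(A)\Big)(1+\rho)V\le\frac{1+\rho}{\beta}V.\qquad∎$$

Summing over $i$ and substituting into Lemma 1 proves Proposition 1.

### A.3 Proof of Corollary 1

By (2) we may take $\beta=1/2$. Let $\lambda$ be the largest eigenvalue of the matrix at which $\iota$ is evaluated. In both cases $\rho\le\lambda$. If $\lambda\le3$, then $2(1+\rho)\le9\le\iota$. If $\lambda>3$, the logarithm in $\iota$ exceeds $1$, so $2(1+\rho)\le9\lambda\le\iota$. ∎

## B Proof of the lower bound in Proposition 2

Write $p=p^*$ and $h=\Lambda^{-1}X_{\rm pop}/(X_{\rm pop}^\top\Lambda^{-1}X_{\rm pop})$. Then $\langle h,X_{\rm pop}\rangle=1$ and $\mathbb E\langle h,X_1\rangle^2=\sigma^2/v$.

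For $i\ge2$ put $\eta_i=(r_1-r_i)/(1/p_1+1/p_i)$. Define $\vartheta_i$ by $\vartheta_i^{(j)}=\theta^{(j)}+(1+\epsilon)\delta_{ij}h$, where
$$\delta_{i1}=-\eta_i/p_1,\qquad\delta_{ii}=\eta_i/p_i,\qquad\delta_{ij}=0\ \text{ otherwise}.$$
Under $\vartheta_i$, arm $i$ beats arm 1 by $\epsilon(r_1-r_i)$. Choose $\epsilon\in(0,1)$ so that $b_0:=(1+\epsilon)^2a<1$ and every $\vartheta_i$ lies in $\Theta$. The second condition excludes only finitely many $\epsilon$.

Take probabilities $q_i\propto p_i^2/\eta_i^2$ for $i\ge2$. By the second identity in (3), $\sum_iq_i\delta_{ij}^2$ is the same for every arm $j$. By the first, $\sum_jp_j\delta_{ij}^2=2v/\Gamma_\theta$ for every $i$. Averaging over $j$ with weights $p_j$ shows that
$$\sum_iq_i\delta_{ij}^2=2v/\Gamma_\theta\quad\text{for every }j.\tag{8}$$

By hypothesis, $\mathbb E_\theta[\tau]\le a\Gamma_\theta\log(1/c)$. We may assume that $\tau$ is almost surely finite under each $\vartheta_i$, since otherwise $J_c(\vartheta_i)=\infty$. The log-likelihood ratio of the stopped experiment, for $\theta$ against $\vartheta_i$, is
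$$\sum_{t\le\tau}\frac{d_t^2-2d_tW_t}{2\sigma^2},\qquad d_t=(1+\epsilon)\,\delta_{i,I_t}\langle h,X_t\rangle.$$
Its mean under $\theta$ is the Kullback–Leibler divergence $K_i$. The noise terms have total mean zero, because $d_t$ is bounded and $\mathbb E_\theta[\tau]<\infty$. By (8) and Wald's identity,
$$\sum_iq_iK_i=(1+\epsilon)^2\,\mathbb E_\theta[\tau]/\Gamma_\theta\le b_0\log(1/c).$$
So $K_i\le b_0\log(1/c)$ for some $i$.

The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for any event $E$ [Lattimore and Szepesvári, 2020, Theorem 14.2]. Let $E$ be the event that arm 1 is not selected. With $g=\min_{j\ge2}(r_1-r_j)$, the regret is at least $\epsilon g$ on $E$ under $\theta$, and on $E^c$ under $\vartheta_i$. Thus
$$J_c(\theta)+J_c(\vartheta_i)\ge\tfrac12\epsilon g\,c^{\,b_0}.$$
Since $J_c(\theta)\le a\Gamma_\theta c\log(1/c)$, any $b\in(b_0,1)$ works. ∎

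## C Proof of the upper bound in Proposition 2

Let DTS run forever. Its trajectory does not depend on $c$. Let $N_{t,i}$ count the plays of arm $i$ before period $t$, and write $N_t=(N_{t,i})_i$ and $p=p^*$.

### C.1 Probability of a wrong selection

DTS does not use $X_t$ to choose $I_t$. We may therefore give each arm its own i.i.d. stack of contexts and noises, read one entry per play [Lattimore and Szepesvári, 2020, Section 4.6]. After $n$ entries of stack $i$, let $D_i(n)$ be the posterior mean minus $r_i$, and let $\tilde s_i(n)^2$ be the posterior variance.

Condition on all stacked contexts. In each row below, $U$ is linear in $\theta-\mathbb E\theta$ and the noise, and has variance at most $s^2$ under the prior.

| $U$ | $s^2$ |
|---|---|
| $D_i(n)$ | $\tilde s_i(n)^2$ |
| $D_i(n)-D_1(n')$, for $i\ne1$ | $\tilde s_i(n)^2+\tilde s_1(n')^2$ |
| $D_i(n+1)-D_i(n)$ | $\tilde s_i(n)^2$ |

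In the last row the exact variance is $\tilde s_i(n)^2-\tilde s_i(n+1)^2$.

Now fix $\theta$, and let $B^2=\sum_i(\theta^{(i)}-\mu_{1,i})^\top\Sigma_1^{-1}(\theta^{(i)}-\mu_{1,i})$. By Cauchy–Schwarz, the parameter part of $U$ has absolute value at most $Bs$. The noise part is centered Gaussian with variance at most $s^2$. Hence
$$\mathbb P_\theta\big(|U|\ge(B+y)s\big)\le2e^{-y^2/2}\qquad(y\ge0).\tag{9}$$

Take $c$ so small that $\sqrt{\gamma_1}\ge B$. Then $\mathbb P_\theta(|U|\ge\bar\gamma_ts)\le2c/t^3$. Since $\bar\gamma_t$ increases with $t$, a wrong selection implies one of two events.

- If $\hat I_\tau=i\ne1$, the second row has $U\ge\bar\gamma_{n+n'+1}s$ at $n=N_{\tau,i}$ and $n'=N_{\tau,1}$.
- If $\hat I_\tau=1$ but $\hat I_\tau^+\ne1$, the last reward erased the lead of arm 1 over $\hat I_\tau^+$. So $I_\tau$ is one of these two arms, and the third row has $|U|\ge\bar\gamma_{n+1}s$ at $i=I_\tau$ and $n=N_{\tau,i}$.

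A union bound gives
$$\mathbb P_\theta(\tau<\infty,\ \hat I_\tau^+\ne1)\le2kc\Big[\sum_{n,n'\ge0}(n+n'+1)^{-3}+\sum_{n\ge0}(n+1)^{-3}\Big]\le6kc.\tag{10}$$

### C.2 The propensity bound

**Lemma 3.** *If $j\ne i$ and $Z_{t,j,i}\ge z_t$, then $\psi_{t,i}\le\exp\{-(Z_{t,j,i}^2-z_t^2)/2\}$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. Every arm $\ell$ has $1-\alpha_{t,\ell}\ge\Phi(-z_t)$. Indeed, $\hat I_t$ loses to its closest rival with that posterior probability, and any other arm loses to $\hat I_t$ with probability at least $1/2$. Also $\alpha_{t,i}\le\Phi(-Z_{t,j,i})$. So (2) gives
$$\psi_{t,i}\le\Phi(-Z_{t,j,i})/\Phi(-z_t).$$
Finally, $e^{y^2/2}\Phi(-y)=(2\pi)^{-1/2}\int_0^\infty e^{-yx-x^2/2}\,dx$ decreases in $y$. ∎

### C.3 Convergence of the sampling proportions

For $n\ge2$, let $\mathcal E_n$ be the event that, for all arms $i$ and all $t\le n$:

- (a) $|m_{t,i}-r_i|\le s_{t,i}\log n$;
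- (b) $|N_{t,i}s_{t,i}^2-v|\le1/\log n$ whenever $N_{t,i}\ge n^{1/4}$;
- (c) $|N_{t,i}-\sum_{\ell<t}\psi_{\ell,i}|\le n^{2/3}$.

For large $n$, (a) fails with probability at most $2kn\,e^{-(\log n-B)^2/2}$ by (9). By Azuma's inequality, (c) fails with probability at most $2kn\,e^{-n^{1/3}/2}$.

For (b), let $\hat\Lambda_N$ be the empirical second moment of the first $N$ contexts in stack $i$. Then
$$N\tilde s_i(N)^2=X_{\rm pop}^\top(\Sigma_1^{-1}/N+\sigma^{-2}\hat\Lambda_N)^{-1}X_{\rm pop}.$$
Inversion is Lipschitz near $\sigma^{-2}\Lambda$. So failure of (b) requires an entry of $\hat\Lambda_N-\Lambda$ to exceed a fixed multiple of $1/\log n$ in absolute value, for some $n^{1/4}\le N\le n$. Hoeffding's inequality bounds this probability by $2kd^2n\,e^{-\Omega(n^{1/4}/\log^2n)}$. Altogether,
$$\sum_n\mathbb P_\theta(\mathcal E_n^c)<\infty.\tag{11}$$

Below, asymptotic notation refers to $n\to\infty$. It stands for deterministic bounds that hold uniformly on $\mathcal E_n$ and over the stated range of $t$.

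**Lemma 4.** *On $\mathcal E_n$, we have $N_n/n=p+o(1)$ and $z_n^2/(2n)=\Gamma_\theta^{-1}+o(1)$.*

*Proof.* **Step 1: every arm is explored.** By (a), for all $i\ne j$ and $t\le n$,
$$\Big|Z_{t,i,j}-\frac{r_i-r_j}{\sqrt{s_{t,i}^2+s_{t,j}^2}}\Big|\le\sqrt2\log n.\tag{12}$$
Call a period $t\le n$ *early* if some arm $j$ has $N_{t,j}<n^{1/4}$. For that arm, (1) and the boundedness of contexts give $1/s_{t,j}=O(n^{1/8})$. Since $z_t\le\max_{i\ne j}|Z_{t,i,j}|$, (12) gives $z_t=O(n^{1/8})$.

Call an arm *heavy* if $N_{t,i}\ge\sqrt n$, and *light* otherwise. By (b) and (12), the heavy arm with the largest true value beats every other heavy arm by a z-score of $\Omega(n^{1/4})$. In an early period, Lemma 3 gives those other heavy arms total propensity $o(1)$. Also, no single arm has propensity above $\max(\beta_t,1-\beta_t)\le1-1/k$, because the two candidates of DTS are distinct. So for large $n$, light arms have total propensity at least $1/(2k)$ in each early period.

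By (c), an arm accumulates propensity at most $\sqrt n+n^{2/3}+1$ while it is light. There are therefore $O(n^{2/3})$ early periods. They form an initial segment, so for large $n$ no period $t\ge n^{3/4}$ is early.

**Step 2: the best arm gets its share.** Let $n^{3/4}\le t\le n$. By Step 1, (a) and (b), we have $m_{t,i}=r_i+o(1)$ and $s_{t,i}^2=(v+o(1))/N_{t,i}=o(1)$. Hence $\hat I_t=1$, $\alpha_{t,1}=1-o(1)$ and $\beta_t=p_1+o(1)$. Moreover,
$$\frac{Z_{t,1,i}^2}{2t}=f_i(N_t/t)+o(1)\quad(i\ge2),\qquad\frac{z_t^2}{2t}\le\Gamma_\theta^{-1}+o(1),\tag{13}$$
where the inequality follows from the definition of $\Gamma_\theta$. Since $|\psi_{t,1}-\beta_t|\le1-\alpha_{t,1}$, (c) gives $N_{t,1}=p_1t+o(n)$ for all $t\le n$.

**Step 3: no other arm exceeds its share.** Fix $\epsilon>0$ and $i\ge2$. Suppose $N_{t,i}\ge(p_i+\epsilon)n$ at some $t\le n$. Then $t\ge\epsilon n$, so $N_{t,1}/t=p_1+o(1)$, while $N_{t,i}/t\ge p_i+\epsilon$. By (3), the constant $\kappa=f_i(p+\epsilon e_i)-\Gamma_\theta^{-1}$ is positive. Lemma 3 and (13) give, for large $n$,
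$$\psi_{t,i}\le e^{-(\kappa-o(1))t}\le1/n.$$
By (c), once arm $i$ reaches $(p_i+\epsilon)n$ plays, it gets at most $1+2n^{2/3}$ more before period $n$.

As $\epsilon$ is arbitrary, $N_{n,i}\le(p_i+o(1))n$ for every arm. These counts sum to $n-1$, so $N_n/n=p+o(1)$. The claim about $z_n$ follows from (13) and (3). ∎

### C.4 Completing the proof

Fix $\epsilon>0$ and put $n_c=(1+\epsilon)\Gamma_\theta\log(1/c)$. For $n\ge n_c$,
$$\bar\gamma_n^2\le\frac{2n}{(1+\epsilon)\Gamma_\theta}+O(n^{3/4}),$$
with an implied constant independent of $c$. By Lemma 4, once $c$ is small, $\mathcal E_n$ implies $\tau\le n$ for every $n\ge n_c$. By (11),
$$\mathbb E_\theta[\tau]\le n_c+1+\sum_n\mathbb P_\theta(\mathcal E_n^c)=n_c+O(1).$$
In particular $\tau$ is finite almost surely, and (10) gives $\mathbb E_\theta[\Delta_\tau]=O(c)$. Therefore
$$J_c(\theta)\le(1+\epsilon)\Gamma_\theta\,c\log(1/c)+O(c).$$
Since $\epsilon$ is arbitrary, part (i) follows. ∎
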